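# SHARP RATES OF ASYMPTOTIC REGULARITY FOR A RELAXED EXTRAGRADIENT METHOD WITH HARMONIC VISCOSITY COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wong proved strong convergence of a relaxed extragradient method for variational inequalities and fixed point problems, using a $\rho$-contraction with $\rho<1/2$. We determine, up to constant factors, the worst case over all real Hilbert spaces of its fixed point residual after $N$ steps. We allow every $\rho\in[0,1)$, take the viscosity coefficients $\alpha/(n+n_0)$, and keep the other parameters constant. Let $\beta\in(0,1)$ be the Mann parameter and put $c=(1-\beta)\alpha(1-\rho)$. The order of the residual is $1/N$ if $c>1$, $N^{-(1+c)/2}$ if $c<1$, and
$$(\log N)^{\arcsin(\rho)/\pi}/N\qquad\text{if }c=1.$$
In particular, when $(1-\beta)\alpha=2$, the rate $1/N$ holds exactly for $\rho<1/2$, and at $\rho=1/2$ it becomes $(\log N)^{1/6}/N$. The same critical rate holds for the classical viscosity method. The lower bounds are attained by affine mappings.

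## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, we write $\mathrm{VI}(A,C)$ for the set of $x^*\in C$ such that $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. The mapping $A$ is $t$-inverse strongly monotone, where $t>0$, if $\langle Ax-Ay,x-y\rangle\ge t\|Ax-Ay\|^2$ for all $x,y\in C$.

Let $A_i:C\to H$ be $\hat\alpha_i$-inverse strongly monotone for $i=1,\dots,m$, and let $B_j:C\to H$ be $\hat\beta_j$-inverse strongly monotone for $j=1,2$. Let $S:C\to C$ be a $k$-strict pseudocontraction, that is, $0\le k<1$ and $I-S$ is $\frac{1-k}{2}$-inverse strongly monotone. For $\mu_j\in(0,2\hat\beta_j)$ put
$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$
The fixed points of $G$ describe the solutions of the general system of variational inequalities of Ceng, Wang and Yao [2]. To find a point of
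$$\Omega=\bigcap_{i=1}^m\mathrm{VI}(A_i,C)\cap\mathrm{Fix}(S)\cap\mathrm{Fix}(G),$$
Ceng and Wong [3] proposed a method which, with constant auxiliary parameters, reads
$$
\begin{cases}
z_n=Gx_n,\\
y_n=\alpha_nQx_n+(1-\alpha_n)\sum_{i=1}^m\eta^iP_C(z_n-\lambda_iA_iz_n),\\
x_{n+1}=\beta x_n+(1-\beta)[\gamma y_n+(1-\gamma)Sy_n],\qquad n\ge1.
\end{cases}\tag{1.1}
$$
Here $Q:C\to C$ is a $\rho$-contraction, $\lambda_i\in(0,2\hat\alpha_i)$, $\beta\in(0,1)$, $\gamma\in[k,1)$, and the $\eta^i$ are positive with sum $1$.

**Theorem 1.1** (see [3, Theorem 3.1]). *Suppose that $\Omega\ne\emptyset$, $\rho<1/2$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the sequences in (1.1) converge strongly to the point $\bar x=P_\Omega Q\bar x$.*

For convergence alone, the bound $1/2$ is inessential. It enters in the last step of the proof in [3], where keeping a factor $(1-\alpha_n)^2$ in place of $1-\alpha_n$ admits all $\rho<1$. We ask how far Theorem 1.1 can be improved quantitatively, and what a larger $\rho$ costs. Put
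$$U=\sum_{i=1}^m\eta^iP_C(I-\lambda_iA_i)G,\qquad W=\gamma I+(1-\gamma)S,\qquad r_n=\|x_n-WUx_n\|.\tag{1.2}$$
When $\Omega\neq\emptyset$ we have $\mathrm{Fix}(WU)=\Omega$, so $r_n$ is the fixed point residual of the method.

Rates for the residual have mostly been studied for the viscosity method of Moudafi [11] and Xu [15],
$$x_{n+1}=\alpha_nQx_n+(1-\alpha_n)Ux_n,\qquad n\ge1,\tag{1.3}$$
where $U:C\to C$ is any nonexpansive mapping with a fixed point $p$. The following two results are the closest to ours.

**Theorem 1.2** (see Sabach and Shtern [12]). *If $\alpha_n=\min\{1,2/((1-\rho)n)\}$ in (1.3), then $\|x_n-Ux_n\|=O(1/n)$.*

**Theorem 1.3** (see Lieder [10]). *If $C=H$, $Q\equiv x_1$ and $\alpha_n=1/(n+1)$ in (1.3), then $\|x_n-Ux_n\|\le2\|x_1-p\|/n$.*

Extensions and variants of Theorem 1.2 appear in [4, 5, 7]. For $\alpha_n=\alpha/(n+n_0)$, the scalar recursion behind it gives $O(1/n)$ when $\alpha(1-\rho)>1$, but only $O(\log n/n)$ at the critical value $\alpha(1-\rho)=1$. Theorem 1.3 uses the inner product to remove this logarithm for a constant $Q$. Also for constant $Q$, Suh, Park and Ryu [13] treated all harmonic coefficients in continuous time.

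In this paper we take
$$\alpha_n=\frac{\alpha}{n+n_0},\qquad\alpha>0,\quad n_0\ge\alpha\text{ an integer}.\tag{1.4}$$
Fix all the numerical parameters above. Let $\mathcal R_N$ be the supremum of $r_N$ over all $H,C,A_i,B_j,S,Q,x_1$ for which some $p\in\Omega$ satisfies
$$\|x_1-p\|\le1,\qquad\|Qp-p\|\le1.\tag{1.5}$$
Theorem 3.1 gives the exact order of $\mathcal R_N$ in terms of $\rho$ and $c=(1-\beta)\alpha(1-\rho)$. The case $c>1$ follows from the known recursion. To our knowledge, the following conclusions are new.

(i) For $c=1$ the order is $(\log N)^{\arcsin(\rho)/\pi}/N$. The same holds for (1.3), where $\beta=0$. Thus Lieder's rate extends to no class of contractions with $\rho>0$, while the standard bound $\log N/N$ is never sharp in Hilbert space.

(ii) For $c<1$ the order is $N^{-(1+c)/2}$, whereas the scalar recursion gives only $N^{-c}$.

(iii) When $(1-\beta)\alpha=2$, the order is $1/N$ for $\rho<1/2$, $(\log N)^{1/6}/N$ for $\rho=1/2$, and $N^{\rho-3/2}$ for $\rho>1/2$. For these coefficients, the range of $\rho$ in Theorem 1.1 is exactly the range of the rate $1/N$.

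(iv) For $c=1$ and $\rho>0$, the rate $1/N$ already fails on one fixed problem with affine data.

Several classical ideas enter the critical case. The upper bound averages monotonicity inequalities against a kernel and passes to the Fourier transform, as in the multiplier method of Zames and Falb [16]. We do this in logarithmic time. The lower bound combines an isometric dilation [14] with the factorization of a Toeplitz operator whose symbol has a jump [1]. The growth of triangular factors was linked to the loss of orthogonality in Galerkin methods by Feischl [8], and a similar effect drives our example.

## 2. PRELIMINARIES

The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed numerical parameters. They do not depend on the space, the mappings or the indices. For a sequence $\{v_n\}$ we write $\Delta v_n=v_{n+1}-v_n$.

A mapping $U$ is *$\kappa$-averaged*, where $0<\kappa<1$, if $I-U$ is $1/(2\kappa)$-inverse strongly monotone. Equivalently,
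$$\|Ux-Uy\|^2\le\|x-y\|^2-\frac{1-\kappa}{\kappa}\|(I-U)x-(I-U)y\|^2.\tag{2.1}$$
Compositions and convex combinations of averaged mappings are averaged, with constants controlled by those of the factors [6]. Hence $U$ in (1.2) is $\kappa$-averaged for some $\kappa$ depending only on the parameters. The mapping $W$ is nonexpansive [3, Lemma 2.5]. Both mappings fix each point of $\Omega$.

Conversely, put $\kappa_0=\min_i\lambda_i/(2\hat\alpha_i)$. Every linear $\kappa_0$-averaged $U:H\to H$ arises in (1.2), with $W=I$, from
$$C=H,\quad S=I,\quad B_1=B_2=0,\quad A_i=(I-U)/\lambda_i,\quad p=0.\tag{2.2}$$
All our examples for (1.1) have this form.

We translate so that $p=0$ and shift the indices by $n_0$, which changes none of the orders in question. Put
$$h=1-\beta,\quad a=h\alpha,\quad c=a(1-\rho),\quad\sigma=\frac{\arcsin\rho}{\pi},\quad n_1=n_0+1.$$
The iteration becomes
$$y_n=\frac\alpha nQx_n+\Big(1-\frac\alpha n\Big)Ux_n,\qquad x_{n+1}=\beta x_n+hWy_n,\qquad n\ge n_1,\tag{2.3}$$
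with $\|x_{n_1}\|\le1$ and $\|Q0\|\le1$. Note that $n_1>\alpha\ge a\ge c$ and $n_1\ge2$. We write $d_n=\Delta x_n$.

The first two lemmas contain the standard recursion argument; compare [12].

**Lemma 2.1.** *Let $e_n,f_n\ge0$ and $e_{n+1}\le(1-c/n)e_n+f_n$ for $n\ge l>c$. Then*
$$e_n\le(l/n)^ce_l+\sum_{j=l}^{n-1}\big((j+1)/n\big)^cf_j,\qquad n\ge l.$$

*Proof.* Use $1-c/n\le(n/(n+1))^c$ and induction. ∎

**Lemma 2.2.** *In (2.3), let $\beta\in[0,1)$ and let $U,W:C\to C$ be any nonexpansive mappings fixing $0$. Then $\|x_n\|\lesssim1$, $hr_n=\|d_n\|+O(1/n)$, and*
$$\|d_n\|\lesssim\begin{cases}n^{-1},&c>1,\\ n^{-1}\log n,&c=1,\\ n^{-c},&c<1.\end{cases}$$
*If $c<1$, then also $\|x_{n+L}-x_n\|\lesssim(L/n)^c$ for $1\le L\le n$.*

*Proof.* Induction gives $\|x_n\|\le1/(1-\rho)$. The assertion on $r_n$ follows from $d_n=h(Wy_n-x_n)$ and $\|y_n-Ux_n\|\lesssim1/n$. Next,
$$\|y_{n+L}-y_n\|\le\Big(1-\frac{\alpha(1-\rho)}n\Big)\|x_{n+L}-x_n\|+O(L/n^2).\tag{2.4}$$
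So $e_n=\|x_{n+L}-x_n\|$ satisfies $e_{n+1}\le(1-c/n)e_n+O(L/n^2)$. Apply Lemma 2.1 with $l=\max\{L,n_1\}$. ∎

**Lemma 2.3** (Hardy's inequality; see [9, Theorem 326]). *If $\zeta_0=0,\zeta_1,\dots,\zeta_L\in H$, then*
$$\sum_{n=1}^Ln^{-2}\|\zeta_n\|^2\le4\sum_{n=1}^L\|\zeta_n-\zeta_{n-1}\|^2.$$

We denote the inner product and norm of $L^2(\mathbb R;H)$ by $(\cdot,\cdot)$ and $\|\cdot\|_2$. Let $\Delta_vf(\tau)=f(\tau+v)-f(\tau)$. Let $\hat f$ be the unitary Fourier transform of $f$, with values in the complexification of $H$. For $\ell\ge1$ put
$$[f]_\ell^2=\int_{\mathbb R}\min\{1,\ell|\omega|\}\,\|\hat f(\omega)\|^2\,d\omega.$$
Clearly $[f]_1\le[f]_\ell$. We have $\int_0^\infty(1-\cos\omega v)(1+v)^{-2}dv\asymp\min\{1,|\omega|\}$, and $|e^{i\omega v}-1|\le2\min\{1,|\omega|\}$ for $0<v\le1$. Plancherel's theorem therefore gives, with absolute constants,
$$[f]_\ell^2\asymp\ell\int_0^\infty\frac{\|\Delta_vf\|_2^2}{(\ell+v)^2}\,dv,\qquad|(g,\Delta_vf)|\le2[g]_1[f]_1\quad(0<v\le1).\tag{2.5}$$

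The next lemma is the source of the exponent $\sigma$ in the upper bound.

**Lemma 2.4.** *Let $0<\rho<1$ and $s=1-2\sigma$. There is $c_\rho>0$ with the following property. If $x,q\in L^2(\mathbb R;H)$ and $\|\Delta_vq\|_2\le\rho\|\Delta_vx\|_2$ for all $v>0$, then*
$$-\int_0^\infty\frac{(x-q,\Delta_vx)}{(\ell+v)^{1+s}}\,dv\ge c_\rho\,\ell^{-s}[x]_\ell^2\qquad\text{for all }\ell\ge1.$$

*Proof.* After a dilation of the variable $\tau$ we may assume $\ell=1$. Note that $0<s<1$ and $\cos(\pi s/2)=\rho$. Put $t=\tan(\pi s/2)$ and
$$K(\omega)=\int_0^\infty\frac{1-e^{i\omega v}}{(1+v)^{1+s}}\,dv,\qquad M=\operatorname{Re}K.$$
We first show that
$$tM(\omega)-|\operatorname{Im}K(\omega)|\gtrsim\min\{1,|\omega|\}.\tag{2.6}$$
By symmetry, let $\omega>0$. From $\Gamma(1+s)(1+v)^{-1-s}=\int_0^\infty r^se^{-r(1+v)}dr$ we obtain
$$\Gamma(1+s)K(\omega)=\int_0^\infty\frac{\omega^2-i\omega r}{\omega^2+r^2}\,r^{s-1}e^{-r}\,dr.$$
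The integrals of $r^{s-1}/(1+r^2)$ and $r^s/(1+r^2)$ over $(0,\infty)$ equal $\pi/(2\sin\frac{\pi s}2)$ and $\pi/(2\cos\frac{\pi s}2)$, respectively. Hence $\int_0^\infty\frac{t\omega-r}{\omega^2+r^2}r^{s-1}dr=0$, and so
$$\Gamma(1+s)\big(tM-|\operatorname{Im}K|\big)=\omega\int_0^\infty\frac{(t\omega-r)(e^{-r}-e^{-t\omega})}{\omega^2+r^2}\,r^{s-1}\,dr.$$
The integrand is positive for $r\ne t\omega$. By Fatou's lemma, the integral has lower limit at least $\int_0^\infty(1-e^{-r})r^{s-2}dr>0$ as $\omega\to0$. Likewise, the whole right side has lower limit at least $t\Gamma(s)$ as $\omega\to\infty$. Since $K$ is continuous, (2.6) follows.

Integrating $\|\Delta_vq\|_2^2\le\rho^2\|\Delta_vx\|_2^2$ against $(1+v)^{-1-s}$ gives $\int M\|\hat q\|^2\le\rho^2\int M\|\hat x\|^2$. Also,
$$|K|\,\|\hat x\|\,\|\hat q\|\le\frac{M}{2\rho^2}\|\hat q\|^2+\frac{\rho^2|K|^2}{2M}\|\hat x\|^2.$$
The left side of the asserted inequality equals $\operatorname{Re}\int\langle K\hat x,\hat x-\hat q\rangle$. It is therefore at least
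$$\int\frac{M^2-\rho^2|K|^2}{2M}\|\hat x\|^2=\rho^2\int\frac{t^2M^2-(\operatorname{Im}K)^2}{2M}\|\hat x\|^2\ge\frac{\rho^2t}2\int\big(tM-|\operatorname{Im}K|\big)\|\hat x\|^2.$$
Now use (2.6). ∎

The last lemma produces the same exponent in the lower bound.

**Lemma 2.5.** *Let $0<\rho<1$, and let $E$ be the space of real square summable sequences indexed by $i\ge0$. There are a linear operator $Q_0$ on $E$ with $\|Q_0\|\le\rho$ and vectors $\varphi_0,\varphi_1,\ldots\in E$ of equal norm such that*

(i) *$\varphi_j$ is supported in $\{i\ge j\}$, and $(I-Q_0)^*\varphi_j$ is supported in $\{i\le j\}$;*

(ii) *for every $J\ge1$ there is a unit vector $g\in E$ with $\sum_{j<J}\langle g,\varphi_j\rangle^2\gtrsim J^{2\sigma}$.*

*Proof.* Identify $E$ with the functions in the Hardy space of the unit disc that have real coefficients. On the unit circle put $\psi(z)=(1-z)^\sigma(1-\bar z)^{-\sigma}$. This function has real Fourier coefficients, $|\psi|=1$ and $|\arg\psi|\le\pi\sigma$. Consequently
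$$|1-\cos(\pi\sigma)\psi|^2\le1-\cos^2(\pi\sigma)=\rho^2.$$
Let $Q_0^*$ be the Toeplitz operator with symbol $1-\cos(\pi\sigma)\psi$. That is, $Q_0^*$ multiplies by this function and then deletes the negative powers of $z$. Then $\|Q_0\|\le\rho$.

Put $\varphi_j=z^j(1-z)^{-\sigma}$. The coefficient of $z^l$ in $(1-z)^{-\sigma}$ is positive and of order $(l+1)^{\sigma-1}$. As $\sigma<1/2$, we have $\varphi_j\in E$. Assertion (i) follows from $\psi\varphi_j=z^j(1-\bar z)^{-\sigma}$. For (ii), take $g=(2J)^{-1/2}\sum_{i<2J}z^i$. Then $\langle g,\varphi_j\rangle\gtrsim J^{\sigma-1/2}$ for every $j<J$. ∎

## 3. SHARP RATE THEOREM

**Theorem 3.1.** *Consider (1.1) with $\rho\in[0,1)$, constant parameters $\beta\in(0,1)$, $\gamma$, $\eta^i$, and the coefficients (1.4). Put $c=(1-\beta)\alpha(1-\rho)$. Then, for all sufficiently large $N$,*
$$\mathcal R_N\asymp\begin{cases}N^{-1},&c>1,\\ N^{-1}(\log N)^{\arcsin(\rho)/\pi},&c=1,\\ N^{-(1+c)/2},&c<1.\end{cases}$$
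*The lower bounds are attained in separable spaces by data of the form (2.2), depending on $N$, with $Q$ affine and starting point $0$.*

*Proof.* We work with (2.3). By Lemma 2.2, estimates for $hr_N$ and $\|d_N\|$ are interchangeable up to $O(1/N)$. Steps 1–3 settle $c\ne1$. For $c=1$, Steps 4 and 5 give the upper bound, and Steps 6 and 7 give the lower bound.

**Step 1.** *We always have $\mathcal R_N\gtrsim1/N$, and $\mathcal R_N\lesssim1/N$ if $c>1$.*

The upper bound is in Lemma 2.2. For the lower bound take $H=\mathbb R$, $U=(1-\kappa_0)I$, $Q\equiv1$ and $x_{n_1}=0$. Then $x_n\ge0$ and $x_{n+1}\ge a/n$, while $r_N=\kappa_0x_N$.

**Step 2.** *If $c<1$, then $\mathcal R_N\lesssim N^{-(1+c)/2}$.*

We have $d_{n+1}=\beta d_n+he_n$, where $e_n=Wy_{n+1}-Wy_n$. By (2.4), $\|e_n\|\le\|d_n\|+O(n^{-2})$. Thus $m_n=\|d_n\|+1/n$ satisfies $m_j\lesssim m_n$ for $j\ge n$. Since $\Delta d_n=h(e_n-d_n)$,
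$$\|d_{n+1}\|^2=\beta\|d_n\|^2+h\|e_n\|^2-\frac\beta h\|\Delta d_n\|^2\le\|d_n\|^2-\frac\beta h\|\Delta d_n\|^2+O(m_n/n^2).$$
Summation yields
$$\sum_{j\ge n}\|\Delta d_j\|^2\lesssim m_n^2.\tag{3.1}$$
Let $1\le L\le n\le j<2n$. The identity $Ld_j=x_{j+L}-x_j-\sum_{i=0}^{L-1}(d_{j+i}-d_j)$ and Lemma 2.2 give
$$\|d_j\|^2\lesssim L^{-2}(L/n)^{2c}+L\sum_{i=0}^{L-1}\|\Delta d_{j+i}\|^2.$$
Average over $j$, and use (3.1) and $m_{2n}\lesssim m_j$. For a constant $K_1$ we obtain
$$m_{2n}^2\le K_1\Big(L^{2c-2}n^{-2c}+n^{-2}+\frac{L^2}nm_n^2\Big).$$
For large $n$, choose $L=\lfloor(n/(8K_1))^{1/2}\rfloor$. Then
$$(2n)^{1+c}m_{2n}^2\le O(1)+\tfrac12n^{1+c}m_n^2.$$
So $n^{1+c}m_n^2$ is bounded along the powers of $2$. Since $m_j\lesssim m_n$ for $j\ge n$, it is bounded for all $n$.

**Step 3.** *If $c<1$, then $\mathcal R_N\gtrsim N^{-(1+c)/2}$.*

Let $H=\mathbb C$, regarded as a real space, and put $\omega=N^{-1/2}$. Let $U$ be multiplication by $\zeta=1-\kappa_0+\kappa_0e^{i\omega}$, and let $Qx=\rho x+1$ and $x_{n_1}=0$. Then
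$$x_{n+1}=M(1-c'/n)x_n+a/n,$$
where
$$M=\beta+h\zeta=\exp\big(ih\kappa_0\omega+O(\omega^2)\big),\qquad c'=a(\zeta-\rho)/M=c+O(\omega).$$
For $n_1\le j<N$ we have $|M^j|\asymp1$ and
$$\prod_{l=j+1}^{N-1}(1-c'/l)=(j/N)^c\big(1+O(j^{-1}+\omega\log N)\big).$$
Solving the recursion therefore gives
$$x_N=aM^{N-1}N^{-c}\Big(\sum_{j=n_1}^{N-1}j^{c-1}M^{-j}+O(1+N^c\omega\log N)\Big).$$
The error term is $o(\omega^{-c})$ because $c<1$.

The partial sums of $M^{-j}$ up to index $N$ are $O(1/\omega)$. By Abel summation, for fixed $R>0$ the indices $j>R/\omega$ contribute $O(R^{c-1}\omega^{-c})$. The remaining indices form a Riemann sum. Letting first $N$ and then $R$ tend to infinity, we find
$$\omega^c\sum_{j=n_1}^{N-1}j^{c-1}M^{-j}\longrightarrow\int_0^\infty t^{c-1}e^{-ih\kappa_0t}\,dt=\Gamma(c)(ih\kappa_0)^{-c}\ne0.$$
Thus $|x_N|\asymp N^{-c/2}$, and $r_N=|1-\zeta||x_N|\asymp N^{-(1+c)/2}$.

In the rest of the proof $c=1$.

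**Step 4.** *The quantity $N^2\|d_N\|^2$ is controlled by the oscillation of the iterates in logarithmic time.*

Put
$$u_n=Ux_n,\qquad q_n=Qx_n-Q0,\qquad b_n=\rho u_n-q_n.$$
By Lemma 2.2, the quantities $r_n$, $d_n$, $\Delta u_n$, $\Delta q_n$ and $\Delta b_n$ are $O(n^{-1}\log n)$. By (2.1),
$$\|x_n-u_n\|^2\lesssim\|x_n\|^2-\|u_n\|^2\le\|x_n\|^2-\|WUx_n\|^2\lesssim r_n.$$
In particular,
$$\|x_n-u_n\|\lesssim n^{-1/3}.\tag{3.2}$$
From (2.3),
$$\Delta y_n=\Delta u_n+\frac\alpha n(\Delta q_n-\Delta u_n)+\frac\alpha{n^2}(u_n-Qx_n)+O(n^{-3}\log n).$$
Hence
$$\|\Delta y_n\|^2=\Big(1-\frac{2\alpha}n\Big)\|\Delta u_n\|^2+\frac{2\alpha}n\langle\Delta u_n,\Delta q_n\rangle+\frac{2\alpha}{n^2}\langle\Delta u_n,u_n-Qx_n\rangle+O(n^{-4}\log^2n).$$
We have $\|\Delta u_n\|\le\|d_n\|$ and $\|\Delta q_n\|\le\rho\|d_n\|$. For $\rho>0$ this gives
$$2\langle\Delta u_n,\Delta q_n\rangle=\rho\|\Delta u_n\|^2+\rho^{-1}\big(\|\Delta q_n\|^2-\|\Delta b_n\|^2\big)\le2\rho\|d_n\|^2-\|\Delta b_n\|^2.$$
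The resulting inequality also holds for $\rho=0$, because then $q_n=b_n=0$.

Now use $\|d_{n+1}\|^2\le\beta\|d_n\|^2+h\|\Delta y_n\|^2$ and $a(1-\rho)=1$. We get
$$n^2\|d_{n+1}\|^2\le(n-1)^2\|d_n\|^2-an\|\Delta b_n\|^2+2a\langle\Delta u_n,u_n-Qx_n\rangle+O(n^{-2}\log^2n),$$
where the error term also covers the indices $n<2\alpha$. Write $u_n-Qx_n=(1-\rho)u_n-Q0+b_n$, and note that $2\langle\Delta u_n,u_n\rangle\le\|u_{n+1}\|^2-\|u_n\|^2$. Summation gives
$$(N-1)^2\|d_N\|^2\le O(1)+a\sum_{n=n_1}^{N-1}\big(2\langle\Delta u_n,b_n\rangle-n\|\Delta b_n\|^2\big).\tag{3.3}$$
If $\rho=0$, the sum vanishes, and Step 1 completes the proof. Assume from now on that $\rho>0$.

Put $\tau_n=\log(n/n_1)$ and $\Lambda=\tau_N$. Let $x,b:\mathbb R\to H$ be the continuous piecewise affine functions with nodes $-1,\tau_{n_1},\dots,\tau_N,\Lambda+1$ that vanish outside $(-1,\Lambda+1)$ and satisfy $x(\tau_n)=x_n$ and $b(\tau_n)=b_n$. Since $0\in C$, the function $x$ takes values in $C$. Put $q(\tau)=Qx(\tau)-Q0$. We claim that
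$$N^2\|d_N\|^2\lesssim1+[x]_1^2.\tag{3.4}$$

On each interval $[\tau_n,\tau_{n+1}]$, using (3.2), we have
$$\int\|b'\|^2\le2n\|\Delta b_n\|^2,\qquad\int\langle x,b'\rangle=\langle u_{n+1},\Delta b_n\rangle+O(n^{-4/3}\log n),$$
and $\|b-\rho x+q\|\lesssim n^{-1/3}$. The two outer intervals contribute $O(1)$ to the corresponding integrals. Thus $\int_{\mathbb R}\|b-\rho x+q\|\lesssim1$, and summation by parts in (3.3) gives
$$(N-1)^2\|d_N\|^2\le O(1)+a\big(-2(x,b')-\tfrac12\|b'\|_2^2\big).$$
Let $\tilde x(\tau)=\int_0^1x(\tau+v)\,dv$, so that $\tilde x'=\Delta_1x$. Then
$$
\begin{aligned}
-2(x,b')-\tfrac12\|b'\|_2^2&=2(\tilde x-x,b')-\tfrac12\|b'\|_2^2+2(\Delta_1x,b)\\
&\le2\int_0^1\|\Delta_vx\|_2^2\,dv+2(\Delta_1x,\rho x-q)+O(1).
\end{aligned}
$$
Since $\|\Delta_vq\|_2\le\rho\|\Delta_vx\|_2$, (2.5) gives $[q]_1\lesssim[x]_1$. Both terms on the right are therefore $O([x]_1^2)$, again by (2.5). This proves (3.4).

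**Step 5.** *We have $[x]_1^2\lesssim(1+\Lambda)^{2\sigma}$, and hence $\mathcal R_N\lesssim N^{-1}(\log N)^\sigma$.*

Let $F=a(I-Q)$, which is monotone, and put $g_n=nd_n+Fx_n$. Let $j\ge n$. Since $Wy_n=x_n+d_n/h$,
$$\|y_j-y_n\|^2\ge\|Wy_j-Wy_n\|^2\ge\|x_j-x_n\|^2+\frac2h\langle d_j-d_n,x_j-x_n\rangle.$$
On the other hand, expand using $y_n=u_n+\frac\alpha n(Qx_n-u_n)$. The nonexpansiveness of $U$ and (3.2) give
$$\|y_j-y_n\|^2\le\|x_j-x_n\|^2-\frac2h\Big\langle\frac{Fx_j}j-\frac{Fx_n}n,\,x_j-x_n\Big\rangle+O(n^{-4/3}).$$
Comparing the two estimates, we obtain
$$\Big\langle g_n-\frac njg_j,\,x_j-x_n\Big\rangle\ge-O(n^{-1/3}).$$

Put $g(\tau)=x'(\tau)+Fx(\tau)$. Suppose $v>0$, $\tau\in(\tau_n,\tau_{n+1})$ and $\tau+v\in(\tau_j,\tau_{j+1})$, where $j<N$. Then $g(\tau)$, $e^{-v}g(\tau+v)$ and $\Delta_vx(\tau)$ differ by $O(n^{-1}\log n)$ from $g_n$, $\frac njg_j$ and $x_j-x_n$, respectively. All these vectors are $O(\log n)$. Therefore
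$$\langle g(\tau)-e^{-v}g(\tau+v),\,\Delta_vx(\tau)\rangle\ge-O(e^{-\tau/3}).\tag{3.5}$$

Define $Z(v)=\int_0^{\Lambda-v}\|\Delta_vx\|^2d\tau$ for $0\le v\le\Lambda$, and $Z(v)=0$ for $v>\Lambda$. This function is Lipschitz, and for almost every $v<\Lambda$,
$$\int_0^{\Lambda-v}\langle x'(\tau+v),\Delta_vx(\tau)\rangle\,d\tau=\tfrac12Z'(v)+O(1).$$
The same formula holds with $x'(\tau)$ in place of $x'(\tau+v)$, because the two integrands differ by the $\tau$-derivative of $\frac12\|\Delta_vx\|^2$. By monotonicity,
$$\langle Fx(\tau+v),\Delta_vx(\tau)\rangle\ge\langle Fx(\tau),\Delta_vx(\tau)\rangle.$$
For $1\le v<\Lambda$, integrate (3.5) over $[0,\Lambda-v]$ and divide by $1-e^{-v}$. For almost every such $v$ the result is
$$-\int_0^{\Lambda-v}\langle Fx,\Delta_vx\rangle\,d\tau\le\tfrac12Z'(v)+O(1).$$

The integral of $\langle Fx,\Delta_vx\rangle$ over $\mathbb R$ equals $a(x-q,\Delta_vx)$, since $\int_{\mathbb R}\Delta_vx=0$. The integrand is bounded. For $v\ge1$, the part of its support outside $[0,\Lambda-v]$ has measure $O(\min\{v,1+\Lambda\})$; here the interval is empty if $v>\Lambda$. Thus, for almost every $v\ge1$,
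$$-a(x-q,\Delta_vx)\le\tfrac12Z'(v)+O(\min\{v,1+\Lambda\}).\tag{3.6}$$

Let $s=1-2\sigma$ and $\ell\ge1$. The constants in the next three estimates do not depend on $\ell$. Integration by parts, the bound $0\le Z(v)\le\|\Delta_vx\|_2^2$ and (2.5) give
$$\int_1^\infty\frac{Z'(v)\,dv}{(\ell+v)^{1+s}}\le(1+s)\int_1^\infty\frac{Z(v)\,dv}{(\ell+v)^{2+s}}\lesssim\ell^{-1-s}[x]_\ell^2.$$
Moreover, by a direct computation and by (2.5),
$$\int_1^\infty\frac{\min\{v,1+\Lambda\}}{(\ell+v)^{1+s}}\,dv\lesssim(1+\Lambda)^{1-s},\qquad\int_0^1\frac{|(x-q,\Delta_vx)|}{(\ell+v)^{1+s}}\,dv\lesssim\ell^{-1-s}[x]_\ell^2.$$
Combining these estimates with (3.6) and Lemma 2.4, we arrive at
$$c_\rho\ell^{-s}[x]_\ell^2\le K_2\ell^{-1-s}[x]_\ell^2+K_2(1+\Lambda)^{2\sigma},$$
where $K_2$ is independent of $\ell$. Take $\ell=\max\{1,2K_2/c_\rho\}$. Then $[x]_1^2\le[x]_\ell^2\lesssim(1+\Lambda)^{2\sigma}$, and (3.4) gives the upper bound.

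**Step 6.** *A model iteration with an isometry has an $N$-th increment of order at least $N^{-1}(\log N)^\sigma$.*

Let $N$ be large, and put
$$N_0=\lceil N^{3/4}\rceil,\qquad N_j=2^jN_0,\qquad J=\lfloor\log_2(N/N_0)\rfloor\asymp\log N.$$
Take $E$, $Q_0$, $\varphi_j$ and the unit vector $g$ from Lemma 2.5. On $E$ define
$$A=\operatorname{diag}(1/N_i)_{i\ge0},\qquad T=(I+A)^{-1},\qquad D=(I-T^2)^{1/2}.$$
The formula
$$V(v_0,v_1,v_2,\dots)=(Tv_0,Dv_0,v_1,v_2,\dots)$$
defines an isometry of $E\oplus E\oplus\cdots$. Extend it to an orthogonal operator, again called $V$, on a larger separable real Hilbert space $H_1$. For instance, one may use the matrix $\begin{pmatrix}V&I-VV^*\\0&V^*\end{pmatrix}$.

Identify $E$ with the first summand. Let $Q_1$ equal $Q_0$ on $E$ and $\rho I$ on $E^\perp$, and put $F_1=a(I-Q_1)$. Since $a(1-\rho)=1$,
$$F_1=I\ \text{ on }E^\perp,\qquad\langle F_1v,v\rangle\ge\|v\|^2,\qquad\|I-F_1/n\|\le1-1/n\quad(n\ge n_1).\tag{3.7}$$
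The model iteration is
$$X_{n_1}=0,\qquad X_{n+1}=V\big(X_n+(g-F_1X_n)/n\big).\tag{3.8}$$
It has the form (2.3) with $\beta=0$, $U=I$, $W=V$, coefficients $a/n$ and contraction $v\mapsto Q_1v+g/a$. By Lemma 2.2, $\|X_n\|\lesssim1$ and $\|\Delta X_n\|\lesssim n^{-1}\log n$.

Let $\xi_n$ be the component of $X_n$ in $E$, and put
$$w_n=\xi_n+(g-F_1\xi_n)/n,\qquad\chi_n=\langle A\xi_n,\xi_n\rangle,\qquad\mathcal D=\sum_{n=n_1}^N\chi_n.$$
Then $\xi_{n+1}=Tw_n$, that is,
$$n\Delta\xi_n+nA\xi_{n+1}+F_1\xi_n=g.\tag{3.9}$$

We first bound the residual below in terms of $\mathcal D$. Set $\zeta_n=nDw_n$ for $n\ge n_1$, and $\zeta_n=0$ for $n<n_1$. By (3.7) and induction,
$$X_n=\Big(\xi_n,\frac{\zeta_{n-1}}{n-1},\frac{\zeta_{n-2}}{n-1},\dots\Big).$$
Also $\|Dw_n\|^2=\|(I+A)\xi_{n+1}\|^2-\|\xi_{n+1}\|^2\ge2\chi_{n+1}$, and $\chi_{n_1}=0$. Lemma 2.3 now yields
$$N^2\|X_N-VX_N\|^2\ge\sum_{n=1}^{N-1}\|\zeta_n-\zeta_{n-1}\|^2\ge\frac14\sum_{n=n_1}^{N-1}\|Dw_n\|^2\ge\frac{\mathcal D}2.\tag{3.10}$$

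Next we show that $\mathcal D$ controls the increments of $\xi_n$. Two consecutive instances of (3.9) give
$$(I+A)\Delta\xi_{n+1}=\Delta\xi_n-\frac{(I+F_1)\Delta\xi_n+A\xi_{n+1}}{n+1}.$$
Both $\Delta\xi_n$ and, by (3.9), $A\xi_{n+1}$ are $O(n^{-1}\log n)$. Take squared norms, and use $\|(I+A)v\|\ge\|v\|$, (3.7) and $2\langle A\xi_{n+1},\Delta\xi_n\rangle\ge\Delta\chi_n$. This gives
$$n^2\|\Delta\xi_{n+1}\|^2\le\big((n-1)^2-2n\big)\|\Delta\xi_n\|^2-n\Delta\chi_n+O(n^{-2}\log^2n).$$
Summation by parts shows that $-\sum_{n=n_1}^{N-1}n\Delta\chi_n\le\mathcal D$. Hence
$$\sum_{n=n_1}^{N-1}n\|\Delta\xi_n\|^2\lesssim1+\mathcal D.\tag{3.11}$$

Finally, let $j<J$ and $N_j\le n<N_{j+1}$. Lemma 2.5(i) and the Cauchy–Schwarz inequality give
$$\langle A\xi_{n+1},\varphi_j\rangle^2\lesssim\chi_{n+1}/N_j,\qquad\langle\xi_n,F_1^*\varphi_j\rangle^2\lesssim N_j\chi_n.$$
Taking the inner product of (3.9) with $\varphi_j$, we deduce
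$$\frac{\langle g,\varphi_j\rangle^2}n\lesssim n\|\Delta\xi_n\|^2+\chi_{n+1}+\chi_n.$$
Sum over these $n$ and over $j<J$. By Lemma 2.5(ii) and (3.11), $J^{2\sigma}\lesssim1+\mathcal D$. We have $\sigma>0$ and $\Delta X_N=VX_N-X_N+O(1/N)$. So (3.10) shows that, for large $N$,
$$\|\Delta X_N\|\gtrsim N^{-1}(\log N)^\sigma.\tag{3.12}$$

**Step 7.** *There is an instance of the form (2.2) for which $\|d_N-\Delta X_N\|=o(1/N)$.*

Put
$$\delta=N^{-5/8},\qquad\nu=N^{-9/8},\qquad\varepsilon=N^{-1/24}.$$
Let $\Pi$ be the spectral projection of $(I-V)^*(I-V)$ for the interval $[0,\delta^2]$, and let $H=\Pi H_1$. Then $\Pi$ commutes with $V$, and
$$\|(I-V)\Pi v\|\le\delta\|v\|,\qquad\delta\|(I-\Pi)v\|\le\|(I-V)v\|\qquad(v\in H_1).$$

For a unit vector $e\in E$ and $i\ge0$,
$$\|e-V^ie\|^2=2\langle(I-T^i)e,e\rangle\le2i/N_0.$$
Let $L=\lceil N^{2/3}\rceil$ and $\bar e=L^{-1}\sum_{i=0}^{L-1}V^ie$. Then $\|e-\bar e\|\le(2L/N_0)^{1/2}$ and $\|(I-V)\bar e\|\le2/L$. Therefore
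$$\|(I-\Pi)e\|\le(2L/N_0)^{1/2}+\frac2{L\delta}\lesssim\varepsilon.$$
Together with $\|e-Ve\|\le(2/N_0)^{1/2}$, this gives
$$\|(\Pi-V)e\|\lesssim\varepsilon\|e\|\qquad(e\in E).\tag{3.13}$$

On $H$ define
$$M=(1-\nu)V,\qquad U=I-(I-M)/h,\qquad Qv=\Pi(Q_1v+g/a).$$
Then $Q$ is a $\rho$-contraction, and $\|Q0\|\le1/a\le1$. For $v\in H$,
$$2\langle v-Mv,v\rangle\ge\|v\|^2-\|Mv\|^2\ge\nu\|v\|^2,\qquad\|v-Mv\|\le2\delta\|v\|.$$
Thus $I-U$ is $(hN^{1/8}/8)$-inverse strongly monotone. For large $N$, the mapping $U$ is therefore $\kappa_0$-averaged, and (2.2) applies. Starting from $x_{n_1}=0$, iteration (2.3) reads
$$x_{n+1}=Mx_n+\frac an(Qx_n-Ux_n).$$

Put $f(v)=g-(F_1-I)v$, which lies in $E$ by (3.7). For $v\in H$ we have $a(Qv-v)=-v+\Pi f(v)$. Hence
$$x_{n+1}=V\big(x_n+(g-F_1x_n)/n\big)+e_n,\qquad e_n=-\nu Vx_n+\Phi(x_n)/n,$$
where
$$\Phi(v)=a(v-Uv)+(V-I)v+(\Pi-V)f(v).$$
By (3.13), both $\|\Phi(0)\|$ and the Lipschitz constant of $\Phi$ on $H$ are $O(\varepsilon)$. Since $\nu\le\varepsilon/N$, Lemma 2.2 gives
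$$\|e_n\|\lesssim\varepsilon/n,\qquad\|\Delta e_n\|\lesssim\varepsilon n^{-2}\log n\qquad(n\le N).$$

The difference $v_n=x_n-X_n$ satisfies $v_{n_1}=0$ and $v_{n+1}=V(I-F_1/n)v_n+e_n$. By (3.7) and Lemma 2.1, $\|v_n\|\lesssim\varepsilon$ for $n\le N+1$. Furthermore,
$$\Delta v_{n+1}=V(I-F_1/n)\Delta v_n+\frac{VF_1v_{n+1}}{n(n+1)}+\Delta e_n.$$
A second application of Lemma 2.1 gives
$$\|d_N-\Delta X_N\|=\|\Delta v_N\|\lesssim\varepsilon N^{-1}\log^2N=o(1/N).$$
By (3.12) and Lemma 2.2, $r_N\gtrsim N^{-1}(\log N)^\sigma$. This proves the theorem. ∎

The critical rate does not depend on the presence of the Mann step.

**Theorem 3.2.** *Consider (1.3) with $\rho\in[0,1)$ and the coefficients (1.4), and put $c=\alpha(1-\rho)$. Take the supremum of $\|x_N-Ux_N\|$ over all $H$, $C$, nonexpansive $U$, $\rho$-contractions $Q$ and starting points satisfying (1.5) for some $p\in\mathrm{Fix}(U)$. For large $N$, this supremum has order*
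$$N^{-1}\ \ (c>1),\qquad N^{-1}(\log N)^{\arcsin(\rho)/\pi}\ \ (c=1),\qquad N^{-c}\ \ (c<1).$$

*Proof.* This is (2.3) with $\beta=0$ and $W=I$. For $c\ne1$ the upper bounds are in Lemma 2.2. Steps 4 and 5 did not use $\beta>0$, and they used the averagedness of $U$ only to obtain (3.2). Here (3.2) follows from $\|x_n-Ux_n\|=r_n\lesssim n^{-1}\log n$.

The lower bounds in Steps 1, 6 and 7 remain valid with $h=1$ and, say, $\kappa_0=1/2$. For $c<1$, take $H=\mathbb R$, $U=-I$, $Q=-\rho I$ and starting point $1$. Then $r_N=2\prod_{n=n_1}^{N-1}(1-c/n)\asymp N^{-c}$. ∎

Finally, the critical rate cannot be improved by letting its constant depend on the problem.

**Theorem 3.3.** *In the setting of Theorem 3.1 or Theorem 3.2, let $c=1$. For every positive sequence $\epsilon_n\to0$ there is a single problem with affine data in a separable Hilbert space such that*
$$\limsup_{n\to\infty}\frac{n\,r_n}{\epsilon_n(\log n)^{\arcsin(\rho)/\pi}}=\infty.$$
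*In particular, if $\rho>0$, there is such a problem for which $r_n$ is not $O(1/n)$.*

*Proof.* Choose large increasing indices $L_j$, $j\ge1$, with $\epsilon_{L_j}\le4^{-j}$. Take the example constructed for the index $L_j$, and multiply the constant term of its contraction by $2^{-j}$. The example starts at $0$, so all its iterates are multiplied by $2^{-j}$.

The Hilbert direct sum of these examples has the form (2.2) and satisfies (1.5). At $n=L_j$ the displayed quotient is $\gtrsim2^j$. For the last assertion take $\epsilon_n=(\log(n+1))^{-\sigma}$. ∎

**Remark 3.1.** The logarithm disappears when $Q$ is a gradient. In that case (3.2) gives $b_n=\nabla\psi(u_n)+O(n^{-1/3})$, where $\nabla\psi=\rho I-Q+Q0$ is Lipschitz. Consequently
$$\sum_{n=n_1}^{N-1}\langle\Delta u_n,b_n\rangle=\psi(u_N)-\psi(u_{n_1})+O(1)=O(1),$$
and (3.3) yields $r_N\lesssim1/N$ at $c=1$.

**Remark 3.2.** In the examples (2.2), $r_n$ equals the residual $\|x_n-P_C(x_n-\lambda_iA_ix_n)\|$ of each variational inequality. The lower bounds therefore apply to these residuals too. The upper bounds are asserted only for the composite residual (1.2).
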